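# Estimating the mixing coefficients of an arbitrary ergodic process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for time series are usually stated in terms of mixing coefficients. The known estimators of these coefficients rely on assumptions about the very quantities they estimate, such as summability. We show that no such assumption is needed. For every stationary ergodic process on a standard Borel space, and at every lag, explicit plug-in estimators converge almost surely to the $\alpha$-, $\beta$-, $\rho$-, $\phi$- and $\psi$-mixing coefficients. A median of plug-in estimators does the same for the mutual information between past and future. The main step is an ergodic theorem for blocks of growing length, valid as soon as $\alpha(m)<1/4$ or $\beta(m)<1$ for a single lag $m$. On a finite alphabet with entropy rate $h$, it gives convergence in total variation up to the optimal block length $(\log n)/(h+\varepsilon)$. This extends a theorem of Marton and Shields beyond $\beta$-mixing processes.

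## 1 Introduction

Consider a predictor trained on one trajectory of a stationary time series. Its training error is informative about its risk when distant parts of the trajectory are close to independent. Mixing coefficients quantify this property, and they appear in most generalization bounds for dependent data (Yu, 1994; Meir, 2000; Mohri and Rostamizadeh, 2010). They are rarely known. Meir (2000) already pointed out the lack of a method to estimate them.

The difficulty is a circular one. A mixing coefficient compares the entire past with the entire future, so an estimator must examine blocks whose length grows with the sample size. To know that the frequencies of these blocks are reliable, one seems to need a mixing rate. The most general result so far, due to Khaleghi and Lugosi (2023), estimates $\alpha(m)$ when $\sum_j\alpha(j)<\infty$, and $\beta(m)$ when $\sum_j\beta(j)<\infty$. It leaves open whether the coefficients can be estimated without prior information on them. To our knowledge, no estimator of $\alpha(1)$ was known to be consistent, even in probability, for all binary $\alpha$-mixing processes.

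This paper answers the question for all the classical coefficients. For $c\in\{\alpha,\beta,\rho,\phi,\psi\}$, we give estimators such that
$$
\widehat c_n(m)\longrightarrow c(m)\quad\text{almost surely, for every } m\ge1\text{ and every stationary ergodic process.}
$$
Their tuning does not depend on the process. We assume neither that the coefficients tend to zero nor that densities exist.

Let us describe the argument for $\alpha$. The ergodic theorem prevents a plug-in estimator from being too small in the limit. The estimator is also at most $1/4$, so there is nothing more to prove when $\alpha(m)=1/4$. Suppose then that $\alpha(m)<1/4$. An entropy argument provides time scales at which the block frequencies observed in the past and in the future almost agree. If these frequencies kept fluctuating, the past and the future could both compute, almost without error, the same fair bit. This would force $\alpha(m)=1/4$. Hence the frequencies are asymptotically deterministic, and thus close to their expectations. No mixing rate enters this reasoning.

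### 1.1 Related works

McDonald et al. (2011, 2015) introduced histogram estimators of $\beta(m)$, for $\beta$-mixing processes with regular densities. Ahsen and Vidyasagar (2014) estimate the dependence between two random variables from independent copies of the pair. Nobel (2006) studies tests for families of ergodic processes, including tests of polynomial mixing rates. Besides the result quoted above, Khaleghi and Lugosi (2023) estimate the sums $\sum_m\alpha(m)$ and $\sum_m\beta(m)$. Yao (2026) recently treated $\sum_m\phi(m)$, whether finite or not. An infinite sum does not identify its terms, which are our target.

Finite-sample results exist for Markov chains, see Hsu et al. (2019), Grünewälder and Khaleghi (2024), Wolfer and Alquier (2024), and the lower bounds of Judd and Esposito (2026). In our generality only asymptotic statements are possible.

The closest probabilistic result is due to Marton and Shields (1994). For a $\beta$-mixing process on a finite alphabet, they prove that the empirical law of blocks of length at most $(\log n)/(h+\varepsilon)$ is consistent in total variation. For that class, the consistency of our estimators of $\alpha$ and $\beta$ follows from their theorem. Berbee (1979) showed that an ergodic process with $\beta(m)<1$ is $\beta$-mixing up to a period. There is no such reduction for $\alpha$, whose limit can be any number in $[0,1/4]$, see Bradley (2005). Our proof uses neither result. For general ergodic processes, no unbounded sequence of block lengths gives consistency in total variation (Shields, 1996, Chapter III).

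We borrow several classical devices. The search for a scale with a small entropy increment is a standard pigeonhole argument, used for instance by Tao (2016). The end of the proof of Lemma 7.4 is the argument of Maker (1940). Lemma 7.6 is a version in expectation of the entropy estimation theorem of Ornstein and Weiss (1990). The doubling argument in Lemma 7.7 is familiar from the theory of $\rho$-mixing (Ibragimov, 1975).

Section 2 fixes the notation, and Section 3 states the ergodic theorem. Sections 4 and 5 apply it to the five classical coefficients and to mutual information. The proofs are gathered in Section 7.

## 2 Setting and notation

The process $(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, with values in a standard Borel space $E$. The data are $X_1,\dots,X_n$. For a lag $m\ge1$, put $\mathcal P=\sigma(X_t:t\le0)$ and $\mathcal F_m=\sigma(X_t:t\ge m)$. Let $\mu$ and $\nu$ be the laws of $(X_t)_{t\le0}$ and $(X_t)_{t\ge m}$, and let $\Pi$ be their joint law.

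Write $\Gamma(A,B)=|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$. With suprema over events $A\in\mathcal P$ and $B\in\mathcal F_m$ of positive probability,
$$
\alpha(m)=\sup\Gamma(A,B),\qquad
\phi(m)=\sup\frac{\Gamma(A,B)}{\mathbb P(A)},\qquad
\psi(m)=\sup\frac{\Gamma(A,B)}{\mathbb P(A)\mathbb P(B)}.
$$
Moreover,
$$
\beta(m)=\sup_C|\Pi(C)-(\mu\otimes\nu)(C)|,\qquad
\rho(m)=\sup_{u\in L^2(\mathcal P),\,v\in L^2(\mathcal F_m)}\operatorname{Corr}(u,v),
$$
where the correlation with a constant is zero. The largest possible value is $1/4$ for $\alpha$, $1$ for $\beta$, $\rho$ and $\phi$, and $+\infty$ for $\psi$.

A *resolution* is a deterministic sequence $(q_n,k_n)$ with the following properties. The block lengths $k_n$ are nondecreasing positive integers. Each quantizer $q_n$ is a measurable map from $E$ to a finite set of size $M_n\ge2$, and $q_n$ is a function of $q_{n+1}$. The resolution is *exhaustive* if $k_n\to\infty$ and the maps $q_n$ generate the $\sigma$-field of $E$.

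We write $\|\cdot\|$ for the $\ell^1$ norm of a vector and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$. The entropy of a probability vector $u$ is $H(u)=-\sum_xu_x\log u_x$. When $E$ is finite, $h$ is the entropy rate of the process.

## 3 An ergodic theorem for growing blocks

### 3.1 Assumption and examples

**Assumption 3.1.** There is a lag $m\ge1$ such that $\gamma:=\min\{4\alpha(m),\beta(m)\}<1$.

Neither $m$ nor $\gamma$ has to be known. The consistency theorems of Sections 4 and 5 do not require this assumption.

**Example 3.1.** Every $\alpha$-mixing process satisfies Assumption 3.1, however slow its rate. So does a periodic process of period $p$, for which $\beta(m)=1-1/p$.

**Example 3.2.** The Gaussian process with spectral density $|1-e^{i\lambda}|^{-2d}$, $0<d<1/2$, has long memory and is not $\alpha$-mixing (Helson and Sarason, 1967). However, $4\alpha(1)\le\rho(1)<1$, by Helson and Szegő (1960) and Kolmogorov and Rozanov (1960). Thus this process, and the sequence of its signs, satisfy Assumption 3.1.

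### 3.2 Convergence of block frequencies

Given a resolution, let $P_n$ be the law of $(q_n(X_1),\dots,q_n(X_{k_n}))$. Let $\widehat P_n$ be the empirical law of the $n-k_n+1$ quantized blocks of length $k_n$ in the sample. We consider two growth conditions. The first applies to any state space:
$$
k_n\log M_n=o(\log n).\tag{3.1}
$$
The second allows longer blocks:
$$
E\text{ is finite},\quad q_n\text{ is the identity},\quad k_n\le\frac{\log n}{h+\varepsilon}\ \text{ for some }\varepsilon>0\text{ and all large }n.\tag{3.2}
$$

**Theorem 3.1.** *Under Assumption 3.1, if the resolution satisfies (3.1) or (3.2), then $\|\widehat P_n-P_n\|\to0$ almost surely.*

The constant in (3.2) is optimal. Indeed, let $0<\varepsilon<h$ and $k_n\ge(\log n)/(h-\varepsilon)$. By the Shannon–McMillan theorem, the largest total probability of $n$ words of length $k_n$ tends to zero. Hence $\|\widehat P_n-P_n\|\to2$.

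Theorem 3.1 is also a generalization result. Let $\mathcal L_n$ be the set of all $[0,1]$-valued loss functions of a quantized block. The empirical and population risks satisfy
$$
\sup_{L\in\mathcal L_n}\Bigl|\int L\,{\rm d}\widehat P_n-\int L\,{\rm d}P_n\Bigr|=\tfrac12\|\widehat P_n-P_n\|.
$$
Under Assumption 3.1 and (3.2), the generalization gap of a predictor with context length $k_n-1$ therefore vanishes, however it was trained. To first order, the admissible context length is the same as for independent data of the same entropy.

The coefficients $\rho$, $\phi$ and $\psi$ are sensitive to rare events, so their estimation requires a rate of convergence. One nontrivial value of the coefficient is enough to provide it.

**Theorem 3.2.** *Suppose that $\rho(m)<1$ or $\phi(m)<1$ for some $m$. There is $\kappa>0$ such that, under (3.1), $\|\widehat P_n-P_n\|=O(n^{-\kappa})$ almost surely.*

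## 4 The five classical coefficients

### 4.1 Estimators

Fix a lag $m$ and a resolution. For $k_n\le t\le n-m-k_n+1$, put
$$
Y_t=\bigl(q_n(X_{t-k_n+1}),\dots,q_n(X_t)\bigr),\qquad
Z_t=\bigl(q_n(X_{t+m}),\dots,q_n(X_{t+m+k_n-1})\bigr).
$$
Let $\Pi_n$ be the law of $(Y_t,Z_t)$, and $\widehat\Pi_n$ the empirical law of these pairs. Superscripts $-$ and $+$ denote the first and second marginals. Covariances and variances under $\widehat\Pi_n$ carry a hat. Write
$$
\widehat\Gamma(A,B)=\bigl|\widehat\Pi_n(A\times B)-\widehat\Pi_n^-(A)\widehat\Pi_n^+(B)\bigr|,\qquad \tau_n=1/\log n .
$$
With maxima over all sets $A,B$ of quantized blocks, define
$$
\widehat\alpha_n(m)=\max_{A,B}\widehat\Gamma(A,B),\qquad
\widehat\beta_n(m)=\tfrac12\bigl\|\widehat\Pi_n-\widehat\Pi_n^-\otimes\widehat\Pi_n^+\bigr\|,
$$
$$
\widehat\phi_n(m)=\max_{A,B}\frac{\widehat\Gamma(A,B)}{\widehat\Pi_n^-(A)+\tau_n},\qquad
\widehat\psi_n(m)=\max_{A,B}\frac{\widehat\Gamma(A,B)}{\widehat\Pi_n^-(A)\widehat\Pi_n^+(B)+\tau_n},
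$$
$$
\widehat\rho_n(m)=\max_{|u|\le1,\,|v|\le1}\frac{\widehat{\operatorname{Cov}}(u(Y),v(Z))}{\bigl[\widehat{\operatorname{Var}}\,u(Y)\;\widehat{\operatorname{Var}}\,v(Z)\bigr]^{1/2}+\tau_n}.
$$
The estimators are set to zero while the sample is too short to contain a pair.

### 4.2 Consistency and a parameter-free choice

**Theorem 4.1.** *Take an exhaustive resolution satisfying (3.1). For every stationary ergodic process, every $m\ge1$ and every $c\in\{\alpha,\beta,\rho,\phi,\psi\}$,*
$$
\widehat c_n(m)\longrightarrow c(m)\quad\text{almost surely, in }[0,\infty].
$$
*If $E$ is finite, $q_n$ is the identity and $c\in\{\alpha,\beta\}$, then (3.1) can be replaced by the condition $2k_n\le(\log n)/(h+\varepsilon)$ for some $\varepsilon>0$ and all large $n$.*

For $E=[0,1)$, one may take
$$
k_n=\lceil(\log n)^{1/7}\rceil,\qquad q_n(x)=\lfloor2^{k_n}x\rfloor,\qquad n\ge2.\tag{4.1}
$$
Any other standard Borel space reduces to this case through a Borel embedding in $[0,1)$, which leaves the coefficients unchanged.

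If a bounded coefficient $c$ tends to zero at infinity, its whole sequence is estimated uniformly. Indeed, the nonnegative, nonincreasing functions $m\mapsto\min_{j\le m\wedge k_n}\widehat c_n(j)$ converge pointwise to $c$, hence uniformly. For a stationary process that is not ergodic, the estimators converge to the coefficients of the observed ergodic component.

### 4.3 Two limitations

Since $h\le\log|E|$, blocks of length $k_n\sim\frac a2\log_{|E|}n$ with $0<a<1$ can be used for $\alpha$ and $\beta$ without knowing the process. The first part of the next proposition shows that this range cannot be enlarged for $\widehat\beta_n$. The second part, a standard category argument, shows that the lag must be finite.

**Proposition 4.2.**

*(i) Let the $X_t$ be independent and uniform on a finite set $E$ with $|E|\ge2$. If $q_n$ is the identity and $k_n=\lceil\frac a2\log_{|E|}n\rceil$ with $1<a<2$, then $\widehat\beta_n(m)\to1$ almost surely, although $\beta(m)=0$.*

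*(ii) Let $c$ be any of the five coefficients. No sequence of estimators converges in probability to $c(\infty):=\lim_mc(m)$ for every stationary ergodic binary process.*

## 5 The information coefficient

Let $I(m)=\mathrm{KL}(\Pi\,\|\,\mu\otimes\nu)\in[0,\infty]$ be the coefficient of information regularity. The number $I(1)$ is also called excess entropy, or predictive information (Bialek et al., 2001). Its plug-in estimator is
$$
\widehat I_n(m)=H(\widehat\Pi_n^-)+H(\widehat\Pi_n^+)-H(\widehat\Pi_n).
$$
For $2^{2^i}\le n<2^{2^{i+1}}$, put $\ell=2^{2^{i-1}}$ and compute $\widehat I_\ell(m)$ on each of the $n-\ell+1$ segments of length $\ell$ of the sample. Let $\widetilde I_n(m)$ be a median of these values.

**Theorem 5.1.** *Take an exhaustive resolution with $k_n\log M_n=o((\log n)^{1/3})$, such as (4.1). For every stationary ergodic process and every $m\ge1$, we have $\widehat I_n(m)\to I(m)$ in probability and $\widetilde I_n(m)\to I(m)$ almost surely, in $[0,\infty]$.*

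## 6 Conclusion

At a fixed lag, each classical mixing coefficient can be learned from one trajectory under stationarity and ergodicity alone. When the coefficient has its largest possible value, it cannot be overestimated. When it is smaller, this fact alone makes the frequencies of growing blocks reliable.

The results are asymptotic. A guarantee uniform over all processes is impossible, since a periodic process can imitate independent observations over any given horizon. For $\rho$, $\phi$, $\psi$ and $I$, we have not determined the largest admissible block length.

## 7 Proofs

We work on $E^{\mathbb Z}$ with the shift $T$, so that $X_t\circ T=X_{t+1}$. A function has *width* $w\ge1$ if it depends only on $X_1,\dots,X_w$. Put
$$
A_Nf=\frac1N\sum_{t=0}^{N-1}f\circ T^t .
$$
When the values of $f$ are probability vectors, we have
$$
\|(A_Nf)\circ T^s-A_Nf\|\le\frac{2|s|}N,\qquad \|A_NA_bf-A_Nf\|\le\frac{2b}N .\tag{7.1}
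$$
The second inequality is an average of the first over $0\le s<b$. By convexity of the norm, it implies
$$
\|A_Nf-\mathbb Ef\|\le\frac{2b}N+A_N\|A_bf-\mathbb Ef\|.\tag{7.2}
$$
For such an $f$, define the *entropy deficit*
$$
D(f,b)=H(\mathbb Ef)-\mathbb EH(A_bf).
$$
It is nonnegative by concavity, and at most the logarithm of the dimension of $f$. In asymptotic statements we ignore finitely many initial indices.

### 7.1 Proofs of Section 3

In Lemmas 7.1 to 7.5, Assumption 3.1 holds and $m,\gamma$ are as in that assumption. We begin with a covariance inequality that does not depend on the dimension.

**Lemma 7.1.** *Let $U$ and $V$ take values in $[0,\infty)^d$, with $U$ measurable for $\mathcal P$ and $V$ measurable for $\mathcal F_m$. Let $V'$ be a copy of $V$ independent of $U$. Then*
$$
\mathbb Ee^{-\|U-V\|}\le\mathbb Ee^{-\|U-V'\|}+\gamma .
$$

*Proof.* The function $e^{-\|u-v\|}$ takes values in $[0,1]$, so the two expectations differ by at most $\beta(m)$.

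To obtain $4\alpha(m)$, we use the random telegraph signal. Let $\xi_1,\dots,\xi_d$ be independent Poisson processes of rate $1/2$, independent of everything else, and put $s(u)=(-1)^{\sum_x\xi_x(u_x)}$. For fixed $u,v$, the product $s(u)s(v)$ has the law of $(-1)^N$, where $N$ is Poisson with mean $\|u-v\|/2$. Therefore
$$
\mathbb E_\xi[s(u)s(v)]=e^{-\|u-v\|}.
$$
For fixed $\xi$, the variables $s(U)$ and $s(V)$ take values in $\{-1,1\}$. Their covariance is four times a covariance of indicators, so
$$
\mathbb E[s(U)s(V)]-\mathbb E[s(U)s(V')]\le4\alpha(m).
$$
It remains to integrate over $\xi$. ∎

The next lemma is the core of the paper. Statistics that are nearly shift invariant, and on which the past and the future nearly agree, are asymptotically deterministic.

**Lemma 7.2.** *For $i\ge1$, let $U_i$ and $V_i$ be random probability vectors of the same finite dimension $d_i$, measurable for $\mathcal P$ and $\mathcal F_m$ respectively. Suppose that*
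$$
\sum_i\mathbb E\|U_i-V_i\|<\infty\quad\text{and}\quad\sum_i\mathbb E\|V_i\circ T-V_i\|<\infty .
$$
*Then $\|V_i-\mathbb EV_i\|\to0$ almost surely.*

*Proof.* Choose $K$ such that $\sum_{i\ge K}\mathbb E\|U_i-V_i\|<1-\gamma$. Let $(V_i')$ be an independent copy of the sequence $(V_i)$. Apply Lemma 7.1 to the concatenations $(U_K,\dots,U_L)$ and $(V_K,\dots,V_L)$. Using $e^{-x}\ge1-x$ and letting $L\to\infty$, we obtain
$$
\mathbb E\exp\Bigl(-\sum_{i\ge K}\|U_i-V_i'\|\Bigr)\ge1-\gamma-\sum_{i\ge K}\mathbb E\|U_i-V_i\|>0 .
$$
By Fubini's theorem, there is a deterministic sequence $(v_i)$ of probability vectors such that $\sum_i\|U_i-v_i\|<\infty$ with positive probability. As $\sum_i\|U_i-V_i\|<\infty$ almost surely, the event
$$
G=\Bigl\{\sum_i\|V_i-v_i\|<\infty\Bigr\}
$$
has positive probability. As $\sum_i\|V_i\circ T-V_i\|<\infty$ almost surely, $G$ and $T^{-1}G$ differ by a null set. Ergodicity gives $\mathbb P(G)=1$.

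Thus $\|V_i-v_i\|\to0$ almost surely. These norms are at most $2$, so $\|\mathbb EV_i-v_i\|\le\mathbb E\|V_i-v_i\|\to0$. The triangle inequality concludes the proof. ∎

We now find a scale at which the past and the future agree.

**Lemma 7.3.** *Let $f$ have width $w$ and take values in the probability vectors of some finite dimension. Let $b,J\ge1$ be integers. There is $b^*\in\{b,2b,\dots,2^{J-1}b\}$ such that*
$$
U=(A_{b^*}f)\circ T^{-b^*-w}\quad\text{and}\quad V=(A_{b^*}f)\circ T^m
$$
*are measurable for $\mathcal P$ and $\mathcal F_m$ respectively, and satisfy*
$$
\mathbb E\|U-V\|\le\sqrt{\frac{8D(f,b)}J}+\frac{2(w+m)}b,\qquad\|V\circ T-V\|\le\frac2b .
$$

*Proof.* For probability vectors $u,v$ with midpoint $z$, Pinsker's inequality gives
$$
H(z)-\frac{H(u)+H(v)}2=\frac{\mathrm{KL}(u\|z)+\mathrm{KL}(v\|z)}2\ge\frac{\|u-v\|^2}8 .
$$
The vector $A_{2N}f$ is the midpoint of $A_Nf$ and $(A_Nf)\circ T^N$, which have the same law. Hence
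$$
D(f,N)-D(f,2N)\ge\tfrac18\,\mathbb E\|A_Nf-(A_Nf)\circ T^N\|^2 .
$$
Over $N=b,2b,\dots,2^{J-1}b$, the left-hand sides sum to at most $D(f,b)$. Let $b^*$ be a value of $N$ for which the left-hand side is at most $D(f,b)/J$. By stationarity and the Cauchy–Schwarz inequality,
$$
\mathbb E\|(A_{b^*}f)\circ T^{-b^*}-A_{b^*}f\|\le\sqrt{8D(f,b)/J}.
$$
Both stated inequalities now follow from (7.1). Finally, $U$ involves only negative time indices, and $V$ only indices larger than $m$. ∎

**Lemma 7.4.** *For each $i$, let $f_i,w_i,b_i,J_i$ be as in Lemma 7.3, and let $N_i/(2^{J_i}b_i)\to\infty$. Put*
$$
\epsilon_i=\sqrt{\frac{D(f_i,b_i)}{J_i}}+\frac{w_i}{b_i},\qquad R_i=\sup_{N\ge N_i}\|A_Nf_i-\mathbb Ef_i\| .
$$
*If $\sum_i\epsilon_i<\infty$, then $R_i\to0$ almost surely. If $\epsilon_i\to0$, then $\mathbb ER_i\to0$.*

*Proof.* Suppose that $\sum_i\epsilon_i<\infty$. Lemma 7.3 provides $b_i^*,U_i,V_i$, and the hypotheses of Lemma 7.2 hold. By stationarity, $g_i:=\|A_{b_i^*}f_i-\mathbb Ef_i\|$ tends to zero almost surely.

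Let $G_K=\sup_{i\ge K}g_i\le2$. By (7.2), for $i\ge K$,
$$
R_i\le\frac{2b_i^*}{N_i}+\sup_{N\ge N_i}A_NG_K .
$$
The first term tends to zero, and $N_i\to\infty$. Birkhoff's theorem gives $\limsup_iR_i\le\mathbb EG_K$ almost surely. By bounded convergence, $\mathbb EG_K\to0$ as $K\to\infty$. This proves the first claim.

If $\epsilon_i\to0$, every subsequence has a further subsequence along which $\epsilon_i$ is summable. Along the latter, $\mathbb ER_i\to0$ by the first claim and bounded convergence. This proves the second claim. ∎

The following special case turns convergence in mean into almost sure convergence.

**Lemma 7.5.** *Let $0<a<a'$, and let $n_i\ge2$ satisfy $\sum_i(\log n_i)^{-1/2}<\infty$. Let $g_i$ be $[0,1]$-valued functions of width $O(n_i^a)$, with $\mathbb Eg_i\to0$. Then $\sup_{N\ge n_i^{a'}}A_Ng_i\to0$ almost surely.*

*Proof.* Put $\eta=(a'-a)/3$. Apply Lemma 7.4 with
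$$
f_i=(g_i,1-g_i),\qquad b_i=\lceil n_i^{a+\eta}\rceil,\qquad J_i=\lceil\eta\log_2n_i\rceil,\qquad N_i=\lceil n_i^{a'}\rceil .
$$
We have $2^{J_i}b_i=O(n_i^{a+2\eta})=o(N_i)$. The deficits are at most $\log2$, so $\epsilon_i=O((\log n_i)^{-1/2})$ is summable. ∎

From now on, $f_n$ denotes the point mass at $(q_n(X_1),\dots,q_n(X_{k_n}))$, viewed as a probability vector. Thus
$$
P_n=\mathbb Ef_n,\qquad\widehat P_n=A_{n-k_n+1}f_n .
$$
For $n\le n'$, the block defining $f_n$ is a function of the block defining $f_{n'}$. Taking images of measures contracts the $\ell^1$ norm, so for every $N$,
$$
\|A_Nf_n-P_n\|\le\|A_Nf_{n'}-P_{n'}\| .\tag{7.3}
$$
Both (3.1) and (3.2) imply $k_n=O(\log n)$. Set $\delta=1/10$ under (3.1), and $\delta=\varepsilon/(10(h+\varepsilon))$ under (3.2).

**Lemma 7.6.** *Under (3.1) or (3.2), with $b_n=k_n\lfloor n^{1-4\delta}\rfloor$, we have $D(f_n,b_n)=o(\log n)$.*

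*Proof.* Under (3.1), the deficit is at most $k_n\log M_n$. This also covers (3.2) when $k_n$ is bounded. Assume then (3.2) with $k=k_n\to\infty$, and put $s=\lfloor n^{1-4\delta}\rfloor$.

Cut $X_1,\dots,X_{ks}$ into consecutive words $W_1,\dots,W_s$ of length $k$, and let $Q$ be their empirical law. We have $A_{ks}f_n=k^{-1}\sum_{r=0}^{k-1}Q\circ T^r$. By concavity, $\mathbb EH(A_{ks}f_n)\ge\mathbb EH(Q)$.

Write $\operatorname{Ent}$ for the entropy of a random variable. Given $Q$, the average over $j$ of the conditional laws of $W_j$ equals $Q$. Using concavity again,
$$
skh\le\operatorname{Ent}(W_1,\dots,W_s)\le\operatorname{Ent}(Q)+\sum_{j=1}^s\operatorname{Ent}(W_j\mid Q)\le\operatorname{Ent}(Q)+s\,\mathbb EH(Q).
$$

By the Shannon–McMillan theorem, there is a set $S\subset E^k$ of probability $1-\eta_k$, with $\eta_k\to0$, such that
$$
|S|\le e^{k(h+\varepsilon/2)}\le n^{1-5\delta}.
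$$
The vector $Q$ is determined by the counts of the words of $S$, together with the list of the $W_j$ outside $S$. The counts determine the length of this list, whose mean is $s\eta_k$. Consequently,
$$
\operatorname{Ent}(Q)\le|S|\log(s+1)+s\eta_kk\log|E|=o(sk).
$$
It follows that $\mathbb EH(A_{ks}f_n)\ge kh-o(k)$. As $H(P_n)=kh+o(k)$, the deficit is $o(k)$, and hence $o(\log n)$. ∎

*Proof of Theorem 3.1.* We first prove convergence in mean on shorter samples. Take $b_n$ from Lemma 7.6, and put
$$
J_n=\lceil(\delta/2)\log_2n\rceil,\qquad\ell_n=\lceil n^{1-3\delta}\rceil .
$$
Then $D(f_n,b_n)/J_n\to0$, $k_n/b_n\to0$, and $2^{J_n}b_n=O(n^{1-7\delta/2}\log n)=o(\ell_n)$. By the second claim of Lemma 7.4, the function
$$
g_n=\tfrac12\|A_{\ell_n}f_n-P_n\|
$$
satisfies $\mathbb Eg_n\to0$. It takes values in $[0,1]$ and has width $\ell_n+k_n-1=O(n^{1-3\delta})$.

Next, let $n_i=\lceil\exp((1+\delta)^i)\rceil$. Lemma 7.5 gives
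$$
\sup_{N\ge n_i^{1-2\delta}}A_Ng_{n_i}\longrightarrow0\quad\text{almost surely.}\tag{7.4}
$$

Finally, let $n_{i-1}<n\le n_i$ and $N=n-k_n+1$. Since $n_{i-1}\ge(n_i-1)^{1-\delta}$, we have $N\ge n_i^{1-2\delta}$ for large $i$. By (7.3) and (7.2),
$$
\|\widehat P_n-P_n\|\le\|A_Nf_{n_i}-P_{n_i}\|\le\frac{2\ell_{n_i}}N+2A_Ng_{n_i}.
$$
The first term is $O(n_i^{-\delta})$, and the second tends to zero by (7.4). ∎

Theorem 3.2 rests on a variance bound.

**Lemma 7.7.** *Suppose that $r:=\min\{\rho(m),\sqrt{\phi(m)}\}<1$ for some $m$. There are $C<\infty$ and $\theta\in(0,1)$ with the following property. For every real function $f$ of width $w$ with $|f|\le1$ and $\mathbb Ef=0$, and for every $N\ge1$,*
$$
\|A_Nf\|_2\le CwN^{-\theta}.
$$

*Proof.* *Step 1.* Let $u_i\in L^2(\mathcal P)$ and $v_i\in L^2(\mathcal F_m)$ be centered unit vectors, with $v_i\to0$ weakly. We show that
$$
\limsup_i\mathbb E[u_iv_i]\le r.\tag{7.5}
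$$
The bound by $\rho(m)$ holds by definition.

For the other bound, let $K(x,\cdot)$ be the conditional law of the future given the past $x$. The definition of $\phi(m)$, applied to a countable generating algebra, gives $\sup_B|K(x,B)-\nu(B)|\le\phi(m)$ for $\mu$-almost every $x$. Let $\Lambda$ be the positive part of the signed measure $\Pi-\mu\otimes\nu$. Integrating the previous inequality over sections shows that the first marginal of $\Lambda$ is at most $\phi(m)\mu$. Since $\Lambda\le\Pi$, its second marginal is at most $\nu$. By the Cauchy–Schwarz inequality,
$$
\int u_iv_i\,{\rm d}\Lambda\le\sqrt{\phi(m)} .
$$
The measure $\Pi-\Lambda$ has a density with values in $[0,1]$ with respect to $\mu\otimes\nu$. This density is the kernel of a Hilbert–Schmidt operator from $L^2(\nu)$ to $L^2(\mu)$. Such an operator is compact, so the images of the $v_i$ tend to zero in norm. Thus $\int u_iv_i\,{\rm d}(\Pi-\Lambda)\to0$, which proves (7.5).

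*Step 2.* Write $S_Nf=NA_Nf$, and fix $r'\in(r,1)$. We claim that there is $L<\infty$ such that, for all $f,w,N$ as in the statement,
$$
\|S_Nf\|_2\ge Lw\quad\Longrightarrow\quad\mathbb E\bigl[S_Nf\cdot(S_Nf)\circ T^{-N}\bigr]\le r'\|S_Nf\|_2^2 .\tag{7.6}
$$
Otherwise, there are triples $(f^{(i)},w_i,N_i)$ that violate the conclusion, for which $\sigma_i=\|S_{N_i}f^{(i)}\|_2$ satisfies $\sigma_i/w_i\to\infty$. Put
$$
u_i=\sigma_i^{-1}(S_{N_i}f^{(i)})\circ T^{-N_i-w_i},\qquad v_i=\sigma_i^{-1}(S_{N_i}f^{(i)})\circ T^m .
$$
These are centered unit vectors of $L^2(\mathcal P)$ and $L^2(\mathcal F_m)$. A shift by $s$ changes $S_Nf$ by at most $2|s|$. Hence $\liminf_i\mathbb E[u_iv_i]\ge r'$, and $\|v_i\circ T-v_i\|_2\le2/\sigma_i\to0$.

Every weak limit point of $(v_i)$ is therefore invariant and centered. By ergodicity it is zero, so $v_i\to0$ weakly. This contradicts (7.5).

*Step 3.* Put $\lambda=\sqrt{2+2r'}\in(1,2)$. Use (7.6) when $\|S_Nf\|_2\ge Lw$, and the triangle inequality otherwise. In both cases,
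$$
\|S_{2N}f\|_2\le\lambda\|S_Nf\|_2+2Lw .
$$
By iteration, $\|S_{2^j}f\|_2\le\lambda^j(1+2Lw/(\lambda-1))$. Splitting $S_Nf$ according to the binary expansion of $N$ gives $\|S_Nf\|_2\le CwN^{\log_2\lambda}$. We take $\theta=1-\log_2\lambda$. ∎

*Proof of Theorem 3.2.* Apply Lemma 7.7 to each coordinate of $f_n-P_n$. Under (3.1),
$$
\mathbb E\|A_nf_n-P_n\|\le CM_n^{k_n}k_nn^{-\theta}=n^{-\theta+o(1)}.
$$
Choose an integer $p\ge4/\theta$ and put $n_i=i^p$. By Markov's inequality and the Borel–Cantelli lemma, almost surely, $\|A_{n_i}f_{n_i}-P_{n_i}\|\le1/i$ for all large $i$. For $n_{i-1}<n\le n_i$ and $N=n-k_n+1$, (7.3) then gives
$$
\|\widehat P_n-P_n\|\le\|A_Nf_{n_i}-P_{n_i}\|\le\frac1i+\frac{2(n_i-N)}{n_i}=O(1/i).
$$
This proves the theorem with $\kappa=1/p$. ∎

### 7.2 Proofs of Section 4

*Proof of Theorem 4.1.* *Lower bound.* Fix $j$. For $n\ge j$, coarsen $(Y_t,Z_t)$ by keeping the last $k_j$ entries of $Y_t$ and the first $k_j$ entries of $Z_t$, at the precision of $q_j$. Since $k_n=o(n)$, Birkhoff's theorem shows that the empirical law of the coarsened pairs tends to $\Pi_j$ almost surely.

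Each estimator is a maximum over sets or functions. For $\widehat\beta_n$, it is a maximum over subsets of the product space. Evaluate it at fixed sets or functions of level $j$, with positive probabilities or variances when these appear in a denominator. As $\tau_n\to0$, the value converges to the corresponding expression in the definition of $c(m)$. For $\rho$, the restriction $|u|,|v|\le1$ is harmless because correlation is scale invariant.

The resolution is exhaustive, so the events of finite level form algebras generating $\mathcal P$ and $\mathcal F_m$. They approximate all events in probability, and functions of finite level are dense in the two $L^2$ spaces. Likewise, finite-level subsets of the product space approximate all measurable subsets under $\Pi+\mu\otimes\nu$. The suprema defining $c(m)$ can therefore be restricted to finite levels, and
$$
\liminf_n\widehat c_n(m)\ge c(m)\quad\text{almost surely.}
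$$

*Upper bound.* We always have $\widehat\alpha_n\le1/4$ and $\widehat\beta_n,\widehat\rho_n,\widehat\phi_n\le1$. The proof is thus complete if $c(m)$ has its largest possible value. Suppose that it does not.

The laws $\widehat\Pi_n$ and $\Pi_n$ are images of $\widehat P_n$ and $P_n$ for the resolution $(q_n,2k_n+m-1)$. This resolution satisfies (3.1) in the first case of the theorem. In the second case it satisfies (3.2), with $\varepsilon/2$ in place of $\varepsilon$.

Put $e_n=\|\widehat\Pi_n-\Pi_n\|$. The products of the marginals differ by at most $2e_n$ in norm. For functions bounded by one, empirical covariances and variances are therefore within $3e_n$ of the true ones.

If $c\in\{\alpha,\beta\}$, Assumption 3.1 holds. Theorem 3.1 gives $e_n\to0$ almost surely, and $\widehat c_n(m)\le c(m)+3e_n$.

If $c\in\{\rho,\phi,\psi\}$, Theorem 3.2 applies. For $\psi$, this is because $\mathbb P(B\mid A)\le(1+\psi(m))\mathbb P(B)$, used for $B$ and for its complement, yields $\phi(m)\le\psi(m)/(1+\psi(m))<1$. Hence $\sqrt{e_n}/\tau_n\to0$ almost surely. The definitions of the coefficients give
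$$
\widehat\Gamma(A,B)\le\phi(m)\widehat\Pi_n^-(A)+4e_n,
$$
$$
\widehat\Gamma(A,B)\le\psi(m)\widehat\Pi_n^-(A)\widehat\Pi_n^+(B)+(2\psi(m)+3)e_n,
$$
$$
\widehat{\operatorname{Cov}}(u(Y),v(Z))\le\rho(m)\bigl[\widehat{\operatorname{Var}}\,u(Y)\;\widehat{\operatorname{Var}}\,v(Z)\bigr]^{1/2}+\sqrt{6e_n}+3e_n .
$$
For the last line, note that all variances are at most one, so the two products of variances differ by at most $6e_n$. Dividing by the relevant denominator yields
$$
\widehat c_n(m)\le c(m)+O(\sqrt{e_n}/\tau_n),
$$
which completes the proof. ∎

*Proof of Proposition 4.2.* (i) Here $h=\log|E|$, and $k_n$ satisfies (3.2) because $a<2$. Each marginal of $\widehat\Pi_n$ is within $O(k_n/n)$ of $\widehat P_n$. By Theorem 3.1, the distance between $\widehat\Pi_n^-\otimes\widehat\Pi_n^+$ and the uniform law on $E^{2k_n}$ tends to zero. This set has at least $n^a$ points, while $\widehat\Pi_n$ is supported on at most $n$ of them. Since $a>1$, we obtain $\widehat\beta_n(m)\to1$.

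(ii) In the weak topology, the ergodic laws on $\{0,1\}^{\mathbb Z}$ form a $G_\delta$ subset of the compact metrizable space of stationary laws, and the periodic laws are dense (Parthasarathy, 1961). The ergodic laws are therefore a Baire space. The expectation of an estimator clipped to $[0,1]$ is a continuous function of the law. If consistent estimators existed, $\min\{c(\infty),1\}$ would be a pointwise limit of continuous functions, and would have a point of continuity.

Markov chains of finite order with positive transition probabilities are dense. Indeed, one can mix the law of a long block with a small multiple of the uniform law, and take its Markov extension. For these chains, all five coefficients tend to zero.

In particular, the two constant processes are not isolated, so the laws of period $p\ge2$ are dense too. For these laws, both the past and the future determine the phase. Hence
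$$
c(\infty)\ge\alpha(\infty)\ge\lfloor p/2\rfloor\lceil p/2\rceil/p^2\ge2/9 .
$$
Thus $\min\{c(\infty),1\}$ has no point of continuity, a contradiction. ∎

### 7.3 Proof of Section 5

*Proof of Theorem 5.1.* We omit the argument $m$. Mutual information decreases under coarsening, and $I$ is the supremum over $j$ of the mutual information of $\Pi_j$. The argument for the lower bound in Theorem 4.1 therefore gives
$$
\liminf_n\widehat I_n\ge I\quad\text{almost surely.}\tag{7.7}
$$
Put $n_i=2^{2^i}$.

Suppose first that $I=\infty$. Then $\widehat I_n\to\infty$ almost surely. For any $L$, the indicators $g_i=\mathbf 1\{\widehat I_{n_{i-1}}\le L\}$ tend to zero almost surely. Birkhoff's theorem applied to $\sup_{i\ge K}g_i$, followed by $K\to\infty$, gives $\sup_{N\ge n_i/2}A_Ng_i\to0$. The median $\widetilde I_n$ therefore eventually exceeds $L$.

Suppose now that $I<\infty$. Then $\Pi$ has a density $\zeta$ with respect to $\mu\otimes\nu$. In particular $\beta(m)<1$, and Assumption 3.1 holds at the lag $m$.

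*Step 1.* Let $F_n$ be the point mass at $(Y_{k_n},Z_{k_n})$. It has dimension $d_n=M_n^{2k_n}$ and width $w_n=2k_n+m-1$. We have $\widehat\Pi_n=A_NF_n$ with $N=n-w_n+1$.

Apply Lemma 7.3 to $F_n$, with $b=\lceil n^{1/4}\rceil$ and $J=\lceil\frac14\log_2n\rceil$. We obtain $b_n^*=O(\sqrt n)$ and vectors $U_n,V_n$. Since $(\log d_n)^3=o(\log n)$,
$$
\mathbb E\|U_n-V_n\|=o(1/\log d_n).
$$
Let $\overline V_n=\mathbb E[V_n\mid\mathcal P]$. As $U_n$ is $\mathcal P$-measurable, $\mathbb E\|V_n-\overline V_n\|\le2\,\mathbb E\|U_n-V_n\|$.

Fano's inequality, applied to a maximal coupling, gives $|H(u)-H(v)|\le t\log d_n+h_2(t)$. Here $t=\|u-v\|/2$ and $h_2$ is the binary entropy. Combining this bound with (7.1) and concavity, we obtain
$$
\mathbb EH(\widehat\Pi_n)\ge\mathbb EH(A_NA_{b_n^*}F_n)-o(1)\ge\mathbb EH(V_n)-o(1)\ge\mathbb EH(\overline V_n)-o(1).\tag{7.8}
$$

*Step 2.* Every subsequence has a further subsequence along which Lemma 7.2 applies to $(U_n,V_n)$. Hence
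$$
\mathbb E\|\overline V_n-\Pi_n\|\le\mathbb E\|V_n-\Pi_n\|\to0 .
$$
Draw a past $x\sim\mu$, a future $y\sim\nu$ and a uniform index $t\in\{0,\dots,b_n^*-1\}$, independently. Let $W$ be the point charged by $F_n\circ T^{m+t}$. It is a function of $(y,t)$ and has law $\Pi_n$. Since $\zeta(x,\cdot)$ is the conditional density of the future given the past,
$$
\zeta_n:=\mathbb E[\zeta(x,y)\mid x,W]=\frac{\overline V_n(W)}{\Pi_n(W)},
$$
where $\overline V_n$ is evaluated at the past $x$. Thus $\mathbb E|\zeta_n-1|=\mathbb E\|\overline V_n-\Pi_n\|\to0$.

Let $\Phi(z)=z\log z-z+1\ge0$. By Jensen's inequality, $\Phi(\zeta_n)$ is at most a conditional expectation of the integrable variable $\Phi(\zeta)$. The variables $\Phi(\zeta_n)$ are therefore uniformly integrable, and they tend to zero in probability. Consequently,
$$
H(\Pi_n)-\mathbb EH(\overline V_n)=\mathbb E\Phi(\zeta_n)\to0 .\tag{7.9}
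$$

*Step 3.* By concavity, (7.8) and (7.9),
$$
\mathbb E\widehat I_n\le H(\Pi_n^-)+H(\Pi_n^+)-H(\Pi_n)+o(1)\le I+o(1).
$$
Since $\widehat I_n\ge0$, (7.7) and bounded convergence give $\mathbb E(I-\widehat I_n)_+\to0$. Together, these two facts prove that $\mathbb E|\widehat I_n-I|\to0$.

Finally, fix $\eta>0$ and let $g_i=\mathbf 1\{|\widehat I_{n_{i-1}}-I|>\eta\}$. This function has width $\sqrt{n_i}$, and $\mathbb Eg_i\to0$. Apply Lemma 7.5 with $a=1/2$ and $a'=3/4$. Almost surely, the fraction of segments whose estimate is farther than $\eta$ from $I$ tends to zero. Hence $|\widetilde I_n-I|\le\eta$ for all large $n$. ∎
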